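# Log-loss regret determines the horizon dependence of policy evaluation and policy search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experience gathered with one policy can be reweighted to evaluate a whole class of policies. Peshkin and Mukherjee proposed gathering it with the minimax predictor of the class under logarithmic loss. If the regret of this predictor over $T$ steps is $R_T$, all likelihood ratios are at most $e^{R_T}$, so logarithmic regret removes the exponential dependence on the horizon. We prove the converse, with the exact exponent. For every class of reactive stochastic policies on a finite action set, the minimax number of episodes in partially observable environments is $T^{\kappa+o(1)}$ if and only if $R_T=(\kappa+o(1))\ln T$. This holds both for evaluating all policies and for finding a near-best one, and the lower bound applies to every adaptive learner. The class need not be finite, parametric, smooth, or bounded away from determinism.

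## 1 Introduction

A learner with no model of its environment can still hope to compete with a given class of policies, using an amount of experience that does not depend on the number of states. The main obstacle is the horizon $T$. Some classes require exponentially many episodes in $T$, and others only polynomially many. We ask which classes are of the second kind, and what the degree of the polynomial is.

Kearns, Mansour and Ng [9] gave bounds that are free of the state space but exponential in $T$. Mansour [12] related the problem to mistake-bounded learning. Peshkin and Mukherjee [14] observed that choosing a sampling policy with small likelihood ratios is the problem of sequential prediction under logarithmic loss. Using the regret bounds of Cesa-Bianchi and Lugosi [4], they obtained a horizon dependence of about $T^{k/2}$ for smooth classes with $k$ parameters. This leaves open whether another estimator, or a learner that adapts to its experience, can do much better.

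Later lower bounds concern deterministic policies or particular families. Jia et al. [7] introduced the spanning capacity of a deterministic class, which characterizes learning with a generative model. Its role in online interaction is studied further in [19]. McMahan and Streeter [13] and Eldowa et al. [6] bound bandit regret by the overlap between stochastic policies, and [6] has nearly matching lower bounds for three families.

On the prediction side, Liu, Attias and Roy [11] extended Shtarkov's formula [18] for the minimax regret to adaptively chosen contexts. Entropy bounds on this regret appear in [3, 8]. To our knowledge, it has not been shown to bound from below the experience needed for a general stochastic class.

We show that it does. Let $N_T$ be the minimax number of episodes, for either evaluation or search, at a fixed accuracy. Then for every reactive class,
$$
\limsup_{T\to\infty}\frac{\ln N_T}{\ln T}=\limsup_{T\to\infty}\frac{R_T}{\ln T},
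$$
and when this value is finite the lower limits agree as well. So whenever any algorithm is polynomial in the horizon, off-line importance sampling from a slightly smoothed minimax predictor is polynomial with the best possible degree.

The proof also shows that, in this regime, the worst-case regret has the same leading coefficient as the information capacity of the class. This is classical for smooth parametric families [5, 17].

Section 2 describes the ideas, and Section 3 fixes notation. Section 4 constructs the sampling policy. Section 5 contains the bounds, ending with the main result, Theorem 4.

## 2 Reinforcement Learning as Sequential Prediction

Suppose an environment can tell, from one episode, which of $M$ policies it is facing. It can then pay a bonus to one of them, and a learner must try each in turn. To prove a converse, we must build such an environment, with $M$ close to $e^{R_T}$, from the sole fact that prediction is hard.

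The environment has to choose its observations adaptively. For example, let the observations be the nodes of an infinitely branching tree of depth $d$. For each leaf, take the policy that plays action 1 exactly on the path to that leaf. A fixed sequence of $T$ observations distinguishes at most $T+1$ behaviors, whereas an adaptive one distinguishes at least $\binom Td$.

For deterministic policies, $e^{R_T}$ simply counts distinguishable behaviors. For stochastic policies it is a sum of maximized likelihoods. This sum may be carried by many policies, each of which stands out only along action sequences that it rarely produces. The environment could repeat each observation until it knew the action probabilities accurately. That lengthens the episode by a power of $T$ and loses the exponent.

Our construction lengthens the episode by only a polylogarithmic factor. Similar policies travel together in groups, and a group is split only when the observations shown so far can separate its parts. Rare actions are handled by occasional long tests whose average cost is logarithmic.

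Several tools are borrowed. Cuts at geometrically distributed radii come from Linial and Saks [10]. Giving up a small power of the number of points to gain separation is the idea of metric Ramsey theory [2]. Lemma 4 builds a form of sequential cover [16], and the use of Hellinger geometry for logarithmic loss follows [8].

## 3 Background and Notation

**POMDP.** The action set $A$ is finite, with $|A|\ge2$. To avoid questions of measurability, the observation set $O$ and the set of rewards are countable. An environment is any partially observable Markov decision process (POMDP) with these actions and observations. The number of hidden states is unrestricted.

**History and return.** An episode yields a history $h=(o_1,a_1,r_1,\dots,o_T,a_T,r_T)$, with return $R(h)=\sum_t r_t\in[0,1]$.

**Policy.** The class $\Pi$ is any nonempty set of *reactive* policies $\pi(a|o)$. It does not depend on $T$. The learner may also execute policies that depend on the whole history.

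For any policy $\sigma$, let $\sigma(h)$ be the product of the probabilities it gives to the actions in $h$. Then $\Pr(h|\sigma)$ is $\sigma(h)$ times a factor that depends only on the environment. The value of $\sigma$ is $V(\sigma)=\mathrm E_\sigma R(h)$.

**Sample complexity.** Fix $0<\epsilon\le1/40$. A learner knows $\Pi$ and $T$. It runs $N$ episodes and may choose each policy in the light of earlier episodes. We consider two tasks.

- *Evaluation:* output estimates with $\sup_{\pi\in\Pi}|\hat V(\pi)-V(\pi)|\le\epsilon$.
- *Search:* output a policy $\sigma$, not necessarily in $\Pi$, with $V(\sigma)\ge\sup_{\pi\in\Pi}V(\pi)-\epsilon$.

Let $N_T^{\rm ev}$ and $N_T^{\rm se}$ be the least $N\ge1$ for which some learner succeeds with probability at least $3/4$ in every environment.

**Regret.** An *observation tree* is a map $x:A^{<T}\to O$. For $y\in A^T$ write $\pi(y|x)=\prod_t\pi(y_t|x(y_{<t}))$. The Shtarkov sum and the minimax regret are
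$$
S_T=\sup_x\sum_{y\in A^T}\sup_{\pi\in\Pi}\pi(y|x),\qquad
R_T=\inf_\sigma\sup_h\sup_{\pi\in\Pi}\ln\frac{\pi(h)}{\sigma(h)} .
$$
Note that $1\le S_T\le|A|^T$.

**Capacity.** Draw $\pi$ from a finitely supported prior on $\Pi$, and then draw $y\sim\pi(\cdot|x)$. The capacity $C_T$ is the supremum, over priors and trees, of the mutual information between $\pi$ and $y$.

**Distance.** For distributions on $A$, put $H^2(p,p')=\sum_a(\sqrt{p(a)}-\sqrt{p'(a)})^2$. The function $H$ is a Euclidean distance, and $H^2$ is jointly convex.

## 4 Sampling

**Minimax sampling policy.** The following recursion is the contextual normalized maximum likelihood of [11]. We state it abstractly because we use it twice.

**Lemma 1.** *Let $Z$ be finite and let $g:(U\times Z)^T\to[0,1]$ be not identically zero. Put*
$$
G=\sup_{u:Z^{<T}\to U}\ \sum_{z\in Z^T}g\big(u(\emptyset),z_1,u(z_1),z_2,\dots,u(z_{<T}),z_T\big).
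$$
*There are conditional distributions $p$ such that, for every sequence,*
$$
\prod_t p(z_t\mid u_1,z_1,\dots,u_t)\ge g(u_1,z_1,\dots,u_T,z_T)/G .
$$

*Proof.* Extend $g$ to prefixes $w$ by $g(w,u)=\sum_z g(w,u,z)$ and $g(w)=\sup_u g(w,u)$. Backward induction gives $g(\emptyset)=G$. Set $p(z|w,u)=g(w,u,z)/g(w,u)$, arbitrarily when the denominator vanishes. Since $g(w,u)\le g(w)$, the product is bounded below by one that telescopes. ∎

Taking $U=O$, $Z=A$ and $g=\sup_\pi\pi(h)$ gives $R_T\le\ln S_T$. Every policy has total probability one on each tree, so in fact $R_T=\ln S_T$, as shown in [11].

**Smoothing.** Put
$$
\tau=\frac1{|A|(T+1)},\qquad \tilde\pi(a|o)=\frac{T}{T+1}\,\pi(a|o)+\tau .
$$
By convexity, smoothing does not increase the distance $H$ between two policies at any observation. Moreover,
$$
\pi(h)\le\prod_t\Big(\pi(a_t|o_t)+\frac1{|A|T}\Big)\le e\,\tilde\pi(h).\tag{1}
$$

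**Lemma 2.** *There is a policy $\nu$ with $\tilde\pi(h)\le S_T\,\nu(h)$ for all $\pi\in\Pi$ and all $h$.*

*Proof.* By Lemma 1 it suffices to show that the smoothed class has Shtarkov sum at most $S_T$. Let $\omega_1,\dots,\omega_T:A\to A$ be independent random maps. Each is the identity with probability $T/(T+1)$, and otherwise a uniformly chosen constant. Apply them coordinatewise, and define the tree $x_\omega(y'_{<t})=x(\omega(y'_{<t}))$. Then
$$
\tilde\pi(y|x)=\mathrm E_\omega\sum_{y':\,\omega(y')=y}\pi(y'|x_\omega).
$$
Take the supremum over $\pi$, move it inside the expectation and the sum, and sum over $y$. The result is at most $S_T$. ∎

## 5 Algorithm and Bounds

The algorithm is that of [14], run with the sampling policy $\nu$.

| Table 1. Off-line evaluation and search | |
|---|---|
| Sampling | Draw $h_1,\dots,h_N$ independently using $\nu$. |
| Evaluation | For $\pi\in\Pi$, report $\hat V(\pi)=\frac1N\sum_iR(h_i)\,\pi(h_i)/\nu(h_i)$. |
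| Search | Report a policy in $\Pi$ that maximizes $\hat V$ to within $\epsilon/3$. |

### 5.1 Sample Complexity

**Definition 1.** A *code* of size $M$ and length $T$ consists of policies $\pi_1,\dots,\pi_M\in\Pi$, an observation tree $x$, and a decoder $\varphi:A^T\to\{1,\dots,M\}$. For each $j$, we require $\varphi(y)=j$ with probability at least $1-1/(4M)$ when $y\sim\pi_j(\cdot|x)$. Let $M_T$ be the largest size of a code of length $T$.

Padding shows that $M_T$ is nondecreasing. Summing the success probabilities gives $M_T-\frac14\le S_T$. Fano's inequality gives $C_T\ge\ln M_T-1$. The mutual information is at most the largest divergence from a policy to the minimax predictor, which is at most $R_T$. In summary,
$$
M_T\le\tfrac54S_T,\qquad \ln M_T-1\le C_T\le R_T.\tag{2}
$$

**Definition 2.** A *$\rho$-separated family of length $n$* consists of policies $\pi_j\in\Pi$, each with an observation sequence $o^j$ of length at most $n$. For $i\ne j$, let $c(i,j)$ be the length of the longest common prefix of $o^i$ and $o^j$. We require
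$$
\sum_{t\le c(i,j)}H^2\big(\pi_i(\cdot|o_t^j),\pi_j(\cdot|o_t^j)\big)\ge\rho^2 .
$$

**Lemma 3.** *A $\rho$-separated family of size $M$ and length $n$ yields a code of size $M$ and length $nk$, where $k=\lceil4\rho^{-2}\ln(2M)\rceil$.*

*Proof.* Pad all sequences to length $n$. The tree works in $n$ stages. A *candidate* is an index whose sequence agrees with the observations of the stages completed so far. At stage $t$, choose a candidate $i$ that maximizes the likelihood of all actions seen, and show $o^i_t$ exactly $k$ times. This $i$ remains a candidate. At the end, the decoder returns a most likely candidate.

Suppose $\pi_j$ is acting, and draw in advance its $k$ responses to each entry of $o^j$. For $i\ne j$, let $B_i$ be the event that the responses of the first $c(i,j)$ stages are at least as likely under $\pi_i$ as under $\pi_j$. Markov's inequality for the square root of the likelihood ratio gives
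$$
\Pr(B_i)\le\prod_{t\le c(i,j)}\Big(1-\tfrac12H^2\big(\pi_i(\cdot|o^j_t),\pi_j(\cdot|o^j_t)\big)\Big)^k\le e^{-k\rho^2/2}\le\frac1{4M^2}.
$$
If the tree first leaves $o^j$ at stage $t$ by following $i$, then $c(i,j)=t-1$ and $B_i$ occurs. If it never leaves $o^j$ but returns $i\ne j$, then $c(i,j)=n$ and again $B_i$ occurs. A union bound completes the proof. ∎

The next bound is that of [14] in a form that needs no separate covering assumption.

**Theorem 1.** *There is an absolute constant $c$ such that, with $n=\lceil(|A|NTS_T/\epsilon)^c\rceil$, the estimates of Table 1 satisfy*
$$
\Pr\Big(\sup_{\pi\in\Pi}|\hat V(\pi)-V(\pi)|>\epsilon\Big)\le5\exp\Big(R_n-\frac{N\epsilon^2}{180\,S_T}\Big).
$$

*Proof.* Write $S=S_T$ and $f_\pi(h)=R(h)\pi(h)/\nu(h)$. By (1) and Lemma 2, $0\le f_\pi\le eS$. Its mean is $V(\pi)\le1$, so its variance is at most $eS$. We may assume $N\ge8eS/\epsilon^2$, since otherwise the bound exceeds one. We use symmetrization [15] with a second sample of size $N$.

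*A cover of the two samples.* Let $\gamma=\epsilon/(16e|A|T^2S)$. Suppose $\pi$ and $\pi'$ differ by at most $\gamma$ on all actions at the $2NT$ observations seen. The difference $\prod_t(p_t+\gamma)-\prod_tp_t$ increases in each $p_t\ge0$. Therefore (1) and Lemma 2 give, on every sampled history,
$$
|\pi(h)-\pi'(h)|\le eS\,\nu(h)\big((1+\gamma|A|T)^T-1\big)\le\tfrac\epsilon8\,\nu(h).
$$
Take a maximal set of policies that pairwise differ by more than $\gamma$ somewhere on these observations. Its size $M$ is at most $(1+1/\gamma)^{2NT|A|}$. With the list of observations as a common sequence, it is a $\gamma/2$-separated family. Lemma 3 and (2) give $M\le M_n\le\frac54e^{R_n}$ for a suitable $c$.

*Symmetrization.* Suppose some $f_\pi$ deviates by more than $\epsilon$ on the first sample. By Chebyshev's inequality, with probability at least $1/2$ it deviates by at most $\epsilon/2$ on the second. Its representative in the cover then has sample means $\alpha,\alpha'$ with $|\alpha-\alpha'|\ge\epsilon/4$ and $\alpha'\le1+5\epsilon/8$. Since $\alpha+\alpha'\le|\alpha-\alpha'|+2\alpha'$, we get
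$$
(\alpha-\alpha')^2/(\alpha+\alpha')\ge\epsilon^2/33 .
$$

Now swap paired histories at random. The cover and $\alpha+\alpha'$ stay fixed, and the squared paired differences sum to at most $eSN(\alpha+\alpha')$. By Hoeffding's inequality, the last display has probability at most $2\exp(-N\epsilon^2/(66eS))$ for each representative. The total bound is $4M\exp(-N\epsilon^2/(66eS))$, and $66e<180$. ∎

For the lower bound we embed a bandit problem and argue as in [1].

**Theorem 2.** *If $M_T\ge12$, then both $N_T^{\rm ev}$ and $N_T^{\rm se}$ are at least $M_T/(1600\epsilon^2)$.*

*Proof.* Take a code of size $M=M_T$. The hidden state is the sequence of actions taken so far, and observations follow the tree. In environment $k$, the only reward comes at the last step and is Bernoulli with mean $\frac12+10\epsilon\,\mathbf 1\{\varphi(y)=k\}$. In environment $0$ its mean is always $\frac12$.

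In environment $k$, a policy whose value is at least $V(\pi_k)-2\epsilon$ is decoded as $k$ with probability at least $\frac34-\frac15>\frac12$. Such a policy therefore identifies $k$. Successful search supplies one. So does successful evaluation, by maximizing the estimates over $\pi_1,\dots,\pi_M$. In either case the learner can name $k$ with probability at least $3/4$.

In environment $0$, some $k$ is named with probability at most $3/M\le1/4$ and is decoded in at most $3N/M$ episodes on average. By the chain rule, the divergence between the laws of the experiment in environments $0$ and $k$ is at most $\frac{3N}M\cdot\frac83(10\epsilon)^2$. By Pinsker's inequality it is at least $1/2$. ∎

*Remark 1.* The proof still applies if the learner knows the transitions and sees the hidden state. It also shows that a factor $\epsilon^{-2}$ is unavoidable, so the factor $\epsilon^{-1}$ stated in [14] cannot hold in general.

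### 5.2 Bounding the Likelihood Ratio by the Size of a Code

It remains to bound $S_T$ in terms of code sizes. In this subsection, "large $T$" means larger than a constant that depends only on $|A|$ and on the parameter $\theta$ below.

An *expert* $v$ assigns to each node $u\in A^{<T}$ a distribution $v(\cdot|u)$ with all entries at least $\tau$. It thereby defines a distribution on $A^T$, also denoted $v$. We first replace the class by finitely many experts.

**Lemma 4.** *For large $T$, there are a tree $x$, policies $(\pi_y)_{y\in A^T}$ in $\Pi$, experts $v_1,\dots,v_m$, and disjoint sets $E_1,\dots,E_m\subseteq A^T$ such that:*

1. *$1/\tau\le m\le\min\{|A|^T,\ M_{T^{13}}+1/\tau\}$;*
2. *$\sum_jv_j(E_j)\ge S_T/44$;*
3. *$H\big(v_j(\cdot|y_{<t}),\tilde\pi_y(\cdot|x(y_{<t}))\big)\le\sqrt{|A|}\,T^{-3}$ for all $y\in E_j$ and $t\le T$.*

*Proof.* Choose $x$ and the $\pi_y$ so that $\sum_y\pi_y(y|x)\ge S_T/2$. Give $y$ the weight $\tilde\pi_y(y|x)$. By (1), the total weight is at least $S_T/(2e)$.

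*Rounding.* Place a uniformly shifted grid of spacing $T^{-3}$ on the real line. *Retain* $y$ if all the $T|A|$ numbers $\sqrt{\tilde\pi_y(a|x(y_{<t}))}$ are at distance at least $T^{-5}$ from the grid points. Each $y$ fails with probability at most $2|A|/T\le1/2$. Fix a shift that retains at least half the weight.

The grid divides $[0,1]^A$ into cells. Let $Z$ be the set of cells containing the square root of a distribution with all entries at least $\tau$. Fix one such distribution to represent each cell. Let $z_t(y)$ be the cell of $\sqrt{\tilde\pi_y(\cdot|x(y_{<t}))}$.

*Counting.* Apply Lemma 1 with $u_1$ a dummy and $u_{t+1}=y_t$. Let $g$ be the indicator of the sequences $(z_1(y),y_1,\dots,y_{T-1},z_T(y))$ that come from a retained $y$. Then $G$ is the largest number of distinct sequences $z(y)$, with $y$ retained, that obey one rule $y_t=u(z_1,\dots,z_t)$ for $t<T$. In particular $G\le|A|^T$.

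Choose one $y$ for each of these sequences. Attach to it the policy $\pi_y$ and the observations $(x(y_{<t}))_{t\le T}$. If two of the sequences first differ at time $t$, their first $t$ observations agree. At the $t$-th observation, the smoothed policies lie in different cells and so are at distance at least $T^{-5}$. We have a $T^{-5}$-separated family of size $G$ and length $T$. Lemma 3 gives $G\le M_{T^{13}}$ for large $T$.

*Covering.* Generate a random expert by labeling the nodes of $A^{<T}$ from the root down, using the distributions $p$ of Lemma 1, and replacing labels by their representatives. Along a retained $y$, the labels equal $z(y)$ with probability at least $1/G$.

Draw $m=\max\{G,1/\tau\}$ independent experts. Each retained $y$ is matched with probability at least $1-1/e$, so some outcome matches at least half the retained weight. Put each matched $y$ in the set $E_j$ of one expert that matches it.

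Claims 1 and 3 now hold. For $y\in E_j$ and large $T$,
$$
v_j(y)\ge(1-T^{-3}\tau^{-1/2})^{2T}\,\tilde\pi_y(y|x)\ge\tfrac12\tilde\pi_y(y|x).
$$
Hence $\sum_jv_j(E_j)\ge S_T/(16e)\ge S_T/44$. ∎

The next lemma is the central step. A *schedule* for $y\in A^T$ is a list of the nodes $y_{<1},\dots,y_{<T}$, in order, each written one or more times.

**Lemma 5.** *Let $0<\theta\le1/3$, $T\ge2$ and $m\ge1/\tau$. Let $v_1,\dots,v_m$ be experts, and let $E_1,\dots,E_m\subseteq A^T$ be disjoint. There is a set of indices $J$ with*
$$
|J|\ge\tfrac14m^{-3\theta}\Big(\sum_jv_j(E_j)-\frac{10}m\Big)
$$
*and the following property. Each $j\in J$ has a path $y^j\in E_j$ with a schedule of length at most $5\tau^{-1}\ln m$. For distinct $i,j\in J$, the sum of $H^2(v_i(\cdot|u),v_j(\cdot|u))$ over the entries $u$ of the common prefix of their schedules is at least $\rho^2$. Here $\rho\ge c_0(\ln m)^{-3/2}$, and $c_0>0$ depends only on $\theta$ and $|A|$.*

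*Proof.* **Parameters.** Let $B=(4|A|)^{1/\theta}$ and $s=2/\theta$. Choose $C_1\ge4$ so that
$$
r^{s+1}-r\le s(r-1)+C_1(\sqrt r-1)^2\qquad(0\le r\le4B).\tag{3}
$$
This is possible because $r^{s+1}-r-s(r-1)$ has a double zero at $r=1$. Put
$$
\Delta^2=\frac1{C_1(1+\ln m)},\qquad L=1+\lceil\theta^{-1}\log_2(2m)\rceil,\qquad\rho=\frac\Delta{2L}.
$$
For a node $u$, define a pseudometric on experts by
$$
d_u(i,j)^2=\sum_{u'}H^2\big(v_i(\cdot|u'),v_j(\cdot|u')\big),
$$
where $u'$ runs over all prefixes of $u$, including $u$ itself.

**Construction.** A *group* is a set $\Gamma$ of experts located at a node $u$. Initially all experts form one group at the root. Groups never merge. In each of $T$ rounds, every group performs the following two steps with fresh randomness.

*Cut.* If $\Gamma$ has $d_u$-diameter greater than $\Delta$, choose two members farther apart than $\Delta$. Their closed balls of radius $\Delta/2$ are disjoint, so one ball, centered at $i_0$ say, contains at most half of $\Gamma$. Draw $\ell\in\{1,\dots,L\}$ with $\Pr(\ell>k)=2^{-\theta k}$ for $0\le k<L$. Replace $\Gamma$ by the *inner* and *outer* groups
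$$
\{i\in\Gamma:d_u(i,i_0)\le(\ell-1)\rho\},\qquad\{i\in\Gamma:d_u(i,i_0)>\ell\rho\},
$$
and discard the remaining members. Both groups are strictly smaller than $\Gamma$, and the inner one has at most half its size. Repeat until all groups have diameter at most $\Delta$.

*Move.* For each resulting group, let $q=|\Gamma|^{-1}\sum_{i\in\Gamma}v_i(\cdot|u)$. Draw independently a uniform action $a$, a uniform $U\in(0,1)$, and an action $b\sim q$. Append
$$
K=\lceil1/\max\{U,\tau\}\rceil
$$
copies of $u$ to each member's schedule. If $U<Bq(a)$, move the whole group to the node $ub$. Otherwise:

- the members with $v_i(a|u)\ge2U$ move to $ua$ as one group, which we call *ejected*;
- the members with $v_i(a|u)<U$ move to $ub$ as another group;
- the other members are discarded.

By Markov's inequality, an ejected group has size at most $|\Gamma|q(a)/(2U)\le|\Gamma|/(2B)$.

Let $J$ consist of the experts $j$ that are never discarded, end at a leaf in $E_j$, and have a schedule of length at most $5\tau^{-1}\ln m$.

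**Separation.** The sets $E_j$ are disjoint, so distinct members of $J$ end in different groups. Consider the step at which they part, at a node $u$.

If it is a cut, their $d_u$-distance exceeds $\rho$, and every prefix of $u$ occurs in the common part of their schedules.

If it is a move, then $U\ge Bq(a)\ge\tau$, so they share $K\ge1/U$ copies of $u$. These copies contribute at least $K(\sqrt{2U}-\sqrt U)^2\ge1/6\ge\rho^2$.

It remains to bound $\mathrm E|J|$ from below. Fix an expert $j$.

**Distance to the group average.** While $j$ survives, let $\Gamma_t$ be its group at the start of the move in round $t$. Let $u_t$ be the node and $q_t$ the group average. Write $p_t=v_j(\cdot|u_t)$ and $D_t=H^2(p_t,q_t)$. We claim that, over any initial segment of rounds,
$$
\sum_tD_t\le\Delta^2(1+\ln m)=1/C_1.\tag{4}
$$

By convexity, $D_t\le|\Gamma_t|^{-1}\sum_{i\in\Gamma_t}H^2(p_t,v_i(\cdot|u_t))$. Let $t_i$ be the last round of the segment with $i\in\Gamma_t$. The groups are nested, so the total contribution of $i$ is at most
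$$
d_{u_{t_i}}(i,j)^2/|\Gamma_{t_i}|\le\Delta^2/|\Gamma_{t_i}| .
$$
List the members of $\Gamma_1$ in order of decreasing $t_i$. The $k$-th has $|\Gamma_{t_i}|\ge k$. Summing the harmonic series proves (4).

**A change of measure.** Let $P$ be the law of the draws made by the groups containing $j$. We define a second law $Q$, under which $j$ is never discarded and its path has distribution $v_j$. We then bound $dP/dQ$ on the support of $Q$.

*Cuts.* Put $w=2^\theta$ if $j$ joins the inner group, $w=1$ if it joins the outer group, and $w=0$ if it is discarded. Let $k=\lceil d_u(j,i_0)/\rho\rceil$. For $1\le k<L$,
$$
\mathrm Ew=2^\theta2^{-\theta k}+1-2^{-\theta(k-1)}=1 .
$$
For $k=0$ or $k>L$ we have $\mathrm Ew\ge1$. For $k=L$ we have $\mathrm Ew=1-2^{-\theta(L-1)}\ge1-1/(2m)$.

Under $Q$, reweight the law of $\ell$ by $w/\mathrm Ew$. Expert $j$ undergoes fewer than $m$ cuts, and it joins the inner group at most $\log_2m$ times. So the cuts contribute to $dP/dQ$ a factor of at least
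$$
\big(1-\tfrac1{2m}\big)^m\,m^{-\theta}\ge\tfrac12m^{-\theta}.\tag{5}
$$

*Moves.* Call an action $c$ *exceptional* in round $t$ if $p_t(c)>4Bq_t(c)$, and *ordinary* otherwise. Let $F$ be the event $Bq_t(a)\le U\le p_t(a)$, and define
$$
F_c=\begin{cases}\{a=c,\ Bq_t(c)\le U\le p_t(c)/2\}&\text{if $c$ is exceptional,}\\ \{b=c\}\setminus F&\text{if $c$ is ordinary.}\end{cases}
$$
These events are disjoint, and on $F_c$ expert $j$ moves to $u_tc$. Under $Q$, draw $y_t\sim p_t$, and then draw $(a,U,b)$ conditionally on $F_{y_t}$. The path $y$ thus has law $v_j$. The move contributes the factor $P(F_{y_t})/p_t(y_t)$ to $dP/dQ$, where probabilities are conditional on the past.

If $y_t$ is exceptional, this factor is at least $1/(4|A|)$, and $j$ is ejected. There are at most $\ln m/\ln B$ ejections. Together they contribute at least
$$
(4|A|)^{-\ln m/\ln B}=m^{-\theta}.\tag{6}
$$

If $y_t$ is ordinary, the factor is $(1-P(F))\,q_t(y_t)/p_t(y_t)$. Since $B\ge4$, the inequality $p_t(c)\ge Bq_t(c)$ implies $p_t(c)\le4(\sqrt{p_t(c)}-\sqrt{q_t(c)})^2$. Hence $P(F)\le4D_t/|A|\le2D_t$. By (4), the factors $1-P(F)$ have product at least $1/2$. In particular, the conditioning above is well defined.

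Let $\Lambda$ be the product of $p_t(y_t)/q_t(y_t)$ over the rounds in which $y_t$ is ordinary. Combining the last paragraph with (5) and (6) gives
$$
dP/dQ\ge\tfrac14m^{-2\theta}/\Lambda.\tag{7}
$$

**The ordinary actions.** Write $r_c=p_t(c)/q_t(c)$. Under $Q$, round $t$ multiplies $\Lambda^s$ by a factor with conditional mean
$$
1+\sum_{c\text{ ordinary}}q_t(c)(r_c^{s+1}-r_c)\le1+s\sum_{c\text{ ordinary}}(p_t(c)-q_t(c))+C_1D_t\le1+C_1D_t .
$$
The first inequality is (3). The second holds because $p_t-q_t$ sums to zero and is positive on exceptional actions.

So the partial products of $\Lambda^s\exp(-C_1\sum_tD_t)$ form a supermartingale. By (4), $\mathrm E_Q\Lambda^s\le e$, and therefore $Q(\Lambda>m^\theta)\le e/m^2$. With (7) we obtain
$$
P(j\text{ survives and ends in }E_j)\ge\tfrac14m^{-3\theta}\big(v_j(E_j)-e/m^2\big).\tag{8}
$$

**Length of the schedule.** Under $P$, each $K$ satisfies $K\le1/\tau$ and has conditional mean at most $2+\ln(1/\tau)$. We have $e^z\le1+2z$ on $[0,1]$, and $T\tau\le1/2$. Summing over the moves in which $j$ takes part, we get
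$$
\mathrm E\exp\Big(\tau\sum K\Big)\le e^2/\tau\le e^2m .
$$
The schedule of $j$ is therefore too long with probability at most $e^2m^{-4}$.

Subtract this from (8), sum over $j$, and use $m^{-3\theta}\ge1/m$:
$$
\mathrm E|J|\ge\tfrac14m^{-3\theta}\Big(\sum_jv_j(E_j)-\frac em-\frac{4e^2}{m^2}\Big).
$$
Since $m\ge6$, the subtracted terms total at most $10/m$. Some outcome is at least as large as the expectation. ∎

**Theorem 3.** *For each $0<\theta\le1/3$ there are $C$ and $T_0$, depending only on $\theta$ and $|A|$, such that for every class and every $T\ge T_0$,*
$$
S_T\le200\,\mu^{3\theta}\,M_{\lceil CT\ln^5\mu\rceil},\qquad\text{where }\mu=M_{T^{13}}+|A|(T+1).
$$

*Proof.* Apply Lemma 5 to the experts of Lemma 4. Since $S_T\ge1$ and $m\ge T$, for large $T$ we get $|J|\ge S_Tm^{-3\theta}/200$.

To each $j\in J$ attach the policy $\pi_{y^j}$ and the observation sequence obtained by applying $x$ to its schedule. These sequences have length at most $n=\lfloor5\tau^{-1}\ln m\rfloor$. Since $m\le|A|^T$, we have $n=O(T^2)$ and $\rho=\Omega(T^{-3/2})$.

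Along its schedule, the expert $v_j$ differs from $\tilde\pi_{y^j}$ by at most $\sqrt{n|A|}\,T^{-3}=O(T^{-2})$ in root-sum-square distance $H$. For large $T$ this is at most $\rho/4$. By the triangle inequality, the smoothed policies are $\rho/2$-separated, and hence so are the original ones.

Lemma 3 gives a code of size $|J|$ and length at most $n\lceil16\rho^{-2}\ln(2m)\rceil=O(T\ln^5m)$. Finally, $m\le\mu$. ∎

### 5.3 The Horizon Exponent

**Theorem 4.** *Let $\Pi$ be any class of reactive policies, let $0<\epsilon\le1/40$, and let $\beta\ge1$. The four sequences*
$$
\frac{\ln N_T^{\rm ev}}{\ln^\beta T},\qquad\frac{\ln N_T^{\rm se}}{\ln^\beta T},\qquad\frac{R_T}{\ln^\beta T},\qquad\frac{C_T}{\ln^\beta T}
$$
*have the same upper limit in $[0,\infty]$. If it is finite, they also have the same lower limit, and for large $T$ the algorithm of Table 1 solves both tasks with $\lceil e^{R_T}\ln^{\beta^2+1}T\rceil$ episodes.*

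*Proof.* By (2) and Theorem 2, each of the four numerators is at least $\ln M_T-O(1)$. If $\ln M_T/\ln^\beta T$ is unbounded, all four upper limits are infinite and we are done.

Otherwise $\ln\mu\le K_0\ln^\beta T$ for large $T$, where $K_0$ does not depend on $\theta$. Theorem 3 then gives
$$
R_T\le\ln M_{T'}+3\theta K_0\ln^\beta T+\ln200,\qquad T'=O(T\ln^{5\beta}T).\tag{9}
$$
We have $\ln T'/\ln T\to1$, and $\theta$ is arbitrary. So the upper limit for $R_T$ is at most that for $\ln M_T$.

For lower limits, given a large $n$, apply (9) with $T=\lfloor n/\ln^{5\beta+1}n\rfloor$. Then $T'\le n$, so $M_{T'}\le M_n$, and $\ln T/\ln n\to1$. Thus the lower limit for $R_T$ is also at most that for $\ln M_T$. By (2), the sequences $R_T$, $C_T$ and $\ln M_T$ have the same normalized upper and lower limits.

In particular $R_T=O(\ln^\beta T)$. Apply Theorem 1 with accuracy $\epsilon/3$ and $N=\lceil S_T\ln^{\beta^2+1}T\rceil$. The integer $n$ there satisfies $\ln n=O(\ln^\beta T)$, so $R_n=O(\ln^{\beta^2}T)$. The failure probability therefore tends to zero, and both tasks are solved. Hence $\ln N_T^{\rm ev}$ and $\ln N_T^{\rm se}$ lie between $\ln M_T-O(1)$ and $R_T+O(\ln\ln T)$. ∎

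**Corollary.** *For either task, $N_T$ is bounded by a polynomial in $T$ if and only if $R_T=O(\ln T)$. For every finite $\kappa\ge0$,*
$$
N_T=T^{\kappa+o(1)}\quad\Longleftrightarrow\quad R_T=(\kappa+o(1))\ln T .
$$

*Remark 2.* The theorem cannot be extended to all policies with memory. For each infinite bit string $w$, consider the policy that plays fair coin flips until its first 1, say at step $k$. It then plays $w_1,\dots,w_{2k}$, and zeros afterwards. The Shtarkov sum of this class at horizon $3k$ is at least $2^k$. However, policies that agree on their first $2k$ bits have values within $2^{-k}$ of each other. So at fixed accuracy, a number of episodes independent of $T$ suffices.

## 6 Discussion and Future Work

The minimax regret entered [14] as a bound on the weights of one estimator. Theorem 4 shows that it measures the difficulty of the learning problem itself, throughout the polynomial and quasi-polynomial regimes. In the worst case over environments, a smaller exponent cannot be obtained by adaptive exploration, by another estimator, or by asking only for one good policy. Bounds on the leading coefficient of the regret transfer directly to reinforcement learning, and bounds on the horizon exponent transfer back.

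The results concern samples rather than computation, and the policy $\nu$ may be expensive to construct. The lower bound uses environments whose number of states grows with $T$, so it does not apply to a fixed small environment. Our bounds also leave a subpolynomial factor undetermined.

Two extensions remain open. One is to find the right quantity when the regret grows as a power of $T$, where Theorem 3 is too weak. The other is to determine which classes of controllers with internal memory obey the same law.
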